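# How many landmarks does a band need? Optimal sparse Bayesian multidimensional scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian multidimensional scaling embeds $N$ objects in $\mathbb R^D$ using either $B$ diagonals (bands) or a set of columns (landmarks) of a noisy distance matrix. We ask what happens when a fixed number $L$ of landmarks is added to the bands. For fixed $D$ and the standard Gaussian prior, there are three regimes. If $L\le D-2$, posterior consistency requires polynomially many bands. If $L=D-1$, it has a sharp threshold at $B=2\log N/\log\log N$, whatever the dimension and noise level. If $L\ge D$, any $B\to\infty$ suffices, however slowly it grows. In the last regime, and above the threshold in the second, we find the posterior mean squared error with its exact leading constant. No design fixed in advance with as many couplings has a smaller constant, and the landmark design of equal cost has at least twice the error.

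## 1 Introduction

Multidimensional scaling (MDS) represents $N$ objects by points whose distances match observed dissimilarities (Torgerson, 1952). Its Bayesian version, BMDS, treats the points as latent variables (Oh and Raftery, 2001), so that it can serve as one layer of a hierarchical model. A likelihood evaluation costs order $N^2$ operations. Sheth, Smith and Holbrook (2024) reduce this cost by keeping only some bands of the dissimilarity matrix (B-sBMDS) or only some landmark columns (L-sBMDS).

Little is known about how much can be discarded. Sheth et al. (2024) give a consistency theorem in one dimension when each object retains many more than $\log^2N$ couplings. From experiments, they suggest about $D\sqrt N$ bands in dimension $D$. Sheth et al. (2026) note the lack of guarantees for $D>1$, and prove consistency for a different, tree-based approximation. Outside the Bayesian setting, Li et al. (2020) and Vishwanath and Arias-Castro (2025) obtain limit theorems and minimax rates for classical MDS. Arias-Castro and Vishwanath (2023) prove stability on a class of graphs that contains bands, with a constant that may grow exponentially in $N$.

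Bands and landmarks have complementary defects. At equal cost, bands give a typical object twice as many couplings as landmarks do. However, bands arrange the objects along a chain, which can twist or fold. We therefore ask how many landmarks are needed to hold a band in place. We show that the critical number is $D-1$, find the threshold for $B$ at this critical number, and show that one more landmark removes the threshold. The resulting design is asymptotically optimal, constant included.

Section 2 defines the model and the error. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Methods

### 2.1 Bayesian multidimensional scaling

Fix $D\ge1$ and a known $\sigma>0$. The latent locations $X=(x_1,\dots,x_N)$ are independent $N(0,I_D)$ vectors. Write $d_{ij}=|x_i-x_j|$ and $e_{ij}=(x_i-x_j)/d_{ij}$. A *design* is a non-random graph $G$ on $[N]=\{1,\dots,N\}$, and its edges are the *couplings*. Given $X$, we observe independent truncated Gaussians
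$$\delta_{ij}\sim N_{(0,\infty)}(d_{ij},\sigma^2),\qquad ij\in G.$$
We denote these data by $\Delta$. The prior is the true law of $X$, as in the simulations of Sheth et al. (2024).

The density $p_d(y)$ of $N_{(0,\infty)}(d,\sigma^2)$ is proportional to $\exp\{-y^2/2\sigma^2+dy/\sigma^2-\psi(d)\}$, where $\psi(d)=d^2/2\sigma^2+\log\Phi(d/\sigma)$. Its mean is $\mu=\sigma^2\psi'$ and its Fisher information is $J=\psi''$. Since $\Phi$ is log-concave, $0<J\le\sigma^{-2}$ on $\mathbb R$. On $[0,\infty)$, $J$ is bounded away from zero and $J'$ is bounded. For $\delta\sim p_d$, the centered noise $\xi=\delta-\mu(d)$ has variance $\sigma^4J(d)$ and satisfies
$$\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2},\qquad \log\frac{p_{d'}(\delta)}{p_d(\delta)}=\frac{(d'-d)\xi}{\sigma^2}-\mathrm{KL}(p_d\|p_{d'}),\qquad \mathrm{KL}(p_d\|p_{d'})\le\frac{(d-d')^2}{2\sigma^2}.\tag{1}$$

### 2.2 Bands with landmarks

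Let $G_{B,L}$ consist of the pairs $i<j$ with $j-i\le B$ or $i\le L$. Then $G_{B,0}$ is B-sBMDS and $G_{0,L}$ is L-sBMDS. Unless stated otherwise, $L$ is fixed and limits are taken as
$$B\to\infty,\qquad B/N\to0 .$$
Both $G_{B,L}$ and $G_{0,B}$ then have $(1+o(1))NB$ couplings, so their likelihoods and gradients have the same cost to first order. Constants $c,C$ depend only on $D,L,\sigma$.

Combining local couplings with landmarks is an established device in graph drawing (Ortmann, Klimenta and Brandes, 2017). It also has a noiseless counterpart: joining a new vertex to all others raises by one the dimension in which a graph is generically globally rigid (Connelly and Whiteley, 2010). Rigidity does not settle our question, because $D+1$ bands already determine a generic configuration from exact distances.

### 2.3 Posterior error

Let $\tilde X$ be a draw from the posterior, with distances $\tilde d_{ij}$. We study the expectation of the accuracy measure of Sheth et al. (2024),
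$$R(G)=\binom N2^{-1}\sum_{i<j}\mathbb E(\tilde d_{ij}-d_{ij})^2,$$
and call a sequence of designs *consistent* if $R(G)\to0$. Given $\Delta$, the configurations $X$ and $\tilde X$ are independent with the same law. Hence
$$R(G)=2\binom N2^{-1}\sum_{i<j}m_{ij},\qquad m_{ij}=\mathbb E\operatorname{Var}(d_{ij}\mid\Delta).\tag{2}$$
Here $m_{ij}$ is the least mean squared error of any estimator of $d_{ij}$, randomized or not.

Let $\rho$ be the reflection in any hyperplane through the origin, and define
$$\mathcal I(x)=\mathbb E\big[J(d_{12})e_{12}e_{12}^\top\mid x_1=x\big],\qquad \alpha=\mathbb E\big[e_{12}^\top\mathcal I(x_1)^{-1}e_{12}\big],$$
$$\gamma=\tfrac12\,\mathbb E\big(|x_1-x_2|-|x_1-\rho x_2|\big)^2>0 .$$
The function $\mathcal I$ is Lipschitz, being a Gaussian convolution of a bounded function. It satisfies $\mathcal I(Qx)=Q\mathcal I(x)Q^\top$ for $Q\in O(D)$. For a unit vector $u$, Cauchy–Schwarz gives
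$$u^\top\mathcal I(x)u\ge c\,\frac{(\mathbb E|\langle u,x-x_2\rangle|)^2}{\mathbb E|x-x_2|^2}\ge\frac{c'}{1+|x|^2}.\tag{3}$$
Thus $0<\alpha<\infty$. By dominated convergence, $\alpha\sim D\sigma^2$ as $\sigma\to0$.

## 3 Results

### 3.1 A limit on accuracy

The first result sets the benchmark.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that every design satisfies*
$$R(G)\ge\frac{4(\alpha-\epsilon)}N\sum_{i=1}^N\frac1{\deg(i)+C_\epsilon}.$$
*In particular, every design with at most $(1+o(1))NB$ couplings has $R(G)\ge(2\alpha-o(1))/B$, and the landmark design has $R(G_{0,B})\ge(4\alpha-o(1))/B$.*

*Proof.* See Appendix A. ∎

### 3.2 Posterior consistency and efficiency

The main result describes when bands with landmarks reach this benchmark.

**Theorem 2.** *Fix $D\ge1$, $L\ge0$ and $\sigma>0$, and let $B\to\infty$ with $B/N\to0$.*

*(a) If $L\ge D$, then $R(G_{B,L})=(2\alpha+o(1))/B$, with no upper restriction on $N$.*

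*(b) If $L=D-1$, there is a constant $C$ such that*
$$R(G_{B,L})=\begin{cases}(2\alpha+o(1))/B&\text{if }N\le B^{B/2}(\log B)^{-6B},\\[2pt] \gamma+o(1)&\text{if }N\ge B^{B/2}C^B.\end{cases}$$
*In particular, for fixed $\epsilon>0$, the first conclusion holds when $B\ge(2+\epsilon)\log N/\log\log N$, and the second holds when $B\le(2-\epsilon)\log N/\log\log N$.*

*(c) If $L\le D-2$, then $R(G_{B,L})\ge c\min(1,N/B^3)$.*

*Proof.* See Appendices B and C. ∎

**Remark 1.** The regimes follow the subgroup of $O(D)$ that fixes the landmarks. The prior supplies an origin, since a long run of objects has its centroid near zero. For $L\le D-2$ the subgroup contains rotations, and the configuration can twist gradually along the index. For $L=D-1$ only a reflection remains, and the configuration can only fold abruptly. For $L\ge D$ the subgroup is trivial.

**Remark 2.** A fold changes about $B^2/2$ observed distances, which might suggest a threshold of order $\sqrt{\log N}$. The true threshold is set by rare runs of $B$ consecutive objects within $B^{-1/2}$ of the mirror. Such a run has probability $B^{-B/2}e^{O(B)}$, and folding there costs only $O(B)$ in log-likelihood. The main step of the proof, Lemma 6, shows that no other mechanism is cheaper to leading order.

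**Remark 3.** By Theorem 1, no design with $O(N)$ couplings is consistent. By Theorem 2(a), every superlinear budget admits a consistent design. Part (c) shows that for $D\ge2$, bands alone can have error $O(1/B)$ only if $B\gtrsim\sqrt N$, in line with the empirical rule of Sheth et al. (2024). Adding $D$ columns removes this requirement.

For $D=1$, part (b) gives the sharp threshold for unmodified B-sBMDS. The $\log^2N$ condition of Sheth et al. (2024) concerns the maximal error in a bounded version of the model, so neither statement contains the other.

## 4 Discussion

Adding $D$ landmarks to B-sBMDS costs at most $DN$ couplings and gives the best possible leading error. The result concerns the posterior and the cost of one likelihood evaluation. It says nothing about the mixing time of a sampler, and we have not tuned the error terms for moderate $B$.

Several questions remain. In part (b), we determine the critical $N$ only up to a factor $e^{O(B\log\log B)}$, and we expect it to be $\sqrt{B!}\,e^{O(B)}$. In part (c), we prove only the lower bound, which is what identifies $D-1$ as critical. Theorem 1 does not cover couplings chosen from the data. Finally, the proofs use a known $\sigma$ and independent, isotropic latent locations. Phylogenetic priors, under which neighboring indices may be strongly dependent, need a separate analysis.

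## A Proof of Theorem 1

We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Fix $i\ne j$, numbers $t_i,t_j\ge0$, and a smooth function $a:\mathbb R^{2D}\to\mathbb R^D$ with compact support off the diagonal. Define a vector field $V$ on configurations by $V_i=t_ia(x_i,x_j)$, $V_j=t_ja(x_j,x_i)$ and $V_k=0$ otherwise.

The joint density $p$ of $(X,\Delta)$ is locally Lipschitz in $X$. Put
$$S=\frac{\operatorname{div}(pV)}p=\operatorname{div}V-\sum_k\langle x_k,V_k\rangle+\sigma^{-2}\sum_{kl\in G}\xi_{kl}\langle e_{kl},V_k-V_l\rangle .$$
Let $A_1=\mathbb E\langle e_{12},a(x_1,x_2)\rangle$ and $A_2=\mathbb E[a(x_1,x_2)^\top\mathcal I(x_1)a(x_1,x_2)]$. Integration by parts gives $\mathbb E[S\mid\Delta]=0$ and $\mathbb E[Sd_{ij}]=-(t_i+t_j)A_1$. The $\xi_{kl}$ are independent and centered given $X$, so
$$\mathbb ES^2\le\sum_{k\in\{i,j\}}t_k^2\big(A_2\deg(k)+C_a\big).$$
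Expanding $\mathbb E(d_{ij}-\mathbb E[d_{ij}\mid\Delta]+S)^2\ge0$ gives $m_{ij}\ge2(t_i+t_j)A_1-\mathbb ES^2$.

By (3), we can let $a$ approach $\mathcal I(x_1)^{-1}e_{12}$ in $L^2$, so that $A_1,A_2\to\alpha$. Optimizing over $t_i,t_j$ yields
$$m_{ij}\ge\sum_{k\in\{i,j\}}\frac{A_1^2}{A_2\deg(k)+C_a}.$$
The first claim follows from (2), and the second from Jensen's inequality. The third holds because $N-B$ vertices of $G_{0,B}$ have degree $B$. ∎

## B Proof of Theorem 2: Lower Bounds

Theorem 1 gives the lower bound $(2\alpha-o(1))/B$. Two further bounds are needed. Throughout this appendix, fix $L<i<j$.

### B.1 Folds

Let $L=D-1$, and let $\rho$ be the reflection in the linear span of the landmarks. Put $r=\lfloor(j-i-1)/2B\rfloor$ and $c_t=i+(2t-1)B$ for $t\in[r]$. The $t$-th *fold* applies $\rho$ to every $x_n$ with $n>c_t$. Such partial reflections are familiar in molecular distance geometry (Liberti et al., 2014).

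The folds commute and preserve the prior. Among the observed distances, fold $t$ changes only those of band pairs $n\le c_t<n'$. These pairs lie in $(c_t-B,c_t+B]$, and these intervals are disjoint subsets of $(i,j)$.

Reveal the orbit of $X$ under the folds, which can only decrease $m_{ij}$. Let $\mathcal L_t$ be the likelihood ratio of the $t$-th fold of $X$ to $X$, and put $\beta_t=(1-\mathcal L_t)/(1+\mathcal L_t)$. The posterior on the orbit applies the folds to $X$ independently, with odds $\mathcal L_t$. An odd number of folds replaces $d_{ij}$ by $d'_{ij}=|x_i-\rho x_j|$. Therefore
$$m_{ij}\ge\tfrac14\,\mathbb E\Big[(d_{ij}-d_{ij}')^2\Big(1-\prod_t\beta_t^2\Big)\Big].$$

Condition on the landmarks. Then $\beta_1,\dots,\beta_r$ and $(x_i,x_j)$ are independent. With probability at least $(cB^{-1/2})^B$, all $x_n$ with $c_t-B<n\le c_t$ are within $B^{-1/2}$ of the mirror. Fold $t$ then changes at most $B^2$ observed distances, each by at most $2B^{-1/2}$. On this event, (1) gives $\mathbb E[\,|\log\mathcal L_t|\mid X]\le CB$.

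Since $1-\beta_t^2\ge e^{-|\log\mathcal L_t|}$, Jensen's inequality shows that $1-\beta_t^2$ has mean at least $C_1^{-B}B^{-B/2}$ given the landmarks. Hence
$$m_{ij}\ge\frac\gamma2\Big(1-\exp\big(-rC_1^{-B}B^{-B/2}\big)\Big).$$
If $N\ge(2C_1)^BB^{B/2}$, the right side tends to $\gamma/2$ uniformly over $j-i\ge N/B$. By (2), $R\ge\gamma-o(1)$.

### B.2 Twists

Let $L\le D-2$. We use a spin-wave argument in the tradition of Mermin and Wagner (1966); Abbe et al. (2017) treat the related obstruction in group synchronization.

Let $A$ generate the unit-speed rotations of a plane orthogonal to the landmarks, chosen as a function of the landmarks alone. Let $\theta_n$ equal $0$ for $n\le i$, equal $\theta$ for $n\ge j$, and be linear in between. Then $X'=(e^{\theta_nA}x_n)_n$ has the same law as $X$ and the same distances to the landmarks.

We have $|d'_{nn'}-d_{nn'}|\le|\theta_n-\theta_{n'}||x_n|$ and $\sum_n(\theta_{n+k}-\theta_n)^2\le k^2\theta^2/(j-i)$. By (1), the expected divergence between the laws of $\Delta$ under $X$ and $X'$ is at most $C\theta^2B^3/(j-i)$. Take $\theta^2=c_0\min(1,(j-i)/B^3)$ with $c_0$ small. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between these laws has mean at most $1/4$.

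As $\theta\to0$, the ratio $(d'_{ij}-d_{ij})/\theta$ tends to $-\langle x_i,Ax_j\rangle/d_{ij}$, which is almost surely nonzero. The law of the ratio depends only on $D$ and $\theta$. So $\mathbb P(|d'_{ij}-d_{ij}|\ge c_1\theta)\ge1/2$ for small $c_0,c_1$. Averaging the error of the Bayes estimator under $X$ and $X'$ gives
$$m_{ij}\ge\tfrac14\,\mathbb E\big[(d_{ij}-d'_{ij})^2(1-\mathrm{TV})\big]\ge c_1^2\theta^2/16 .$$
Summing over $j-i\ge N/2$ proves part (c).

## C Proof of Theorem 2: Upper Bounds

By (2), it suffices to construct estimators. We estimate the configuration in windows, determine the relative orientations of the windows, and align them using the landmarks. Stitching local patches is a standard strategy in localization (Cucuringu, Lipman and Singer, 2012) and in community recovery on bands (Chen et al., 2016). Here $N$ can be so large that some patches fail, and orientation must be carried through them.

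### C.1 Notation and Standard Bounds

Take $B$ large and put $b=\lfloor B/\log B\rfloor$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(B^{-p})$ for every $p$. Following Erdős, Knowles and Yau (2013), write $U\prec V$ or $U=O_\prec(V)$ if $|U|\le B^\epsilon V$ w.o.p. for every $\epsilon>0$, uniformly in all indices. We only combine polynomially many (in $B$) such bounds.

For independent centered $U_r$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum a_rU_r\|_p\le C_p(\sum|a_r|^2)^{1/2}\max_r\|U_r\|_p$. Suppose polynomially many $U_r$ are independent and centered given $\mathcal F$, with all conditional moments $\prec1$, and the $a_r$ are $\mathcal F$-measurable. Markov's inequality then gives
$$\sum_ra_rU_r\prec\Big(\sum_r|a_r|^2\Big)^{1/2}.\tag{4}$$

Write $\operatorname{sv}$ for the least singular value. An $n\times k$ standard Gaussian matrix $\Gamma$ satisfies
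$$\mathbb P(\operatorname{sv}(\Gamma)\le t)\le k\,(ekt^2/\nu)^{\nu/2},\qquad 1\le\nu\le n-k+1.\tag{5}$$
Indeed, on this event some column is within $t\sqrt k$ of the span of the others, and $\mathbb P(\chi^2_\nu\le u)\le(eu/\nu)^{\nu/2}$.

### C.2 Efficient Estimates of Local Shapes

We first remove the bias due to truncation, using a Legendre kernel of the kind used in density estimation.

**Lemma 1.** *There is a function $T$ with $|T(y)-y^2|\le C\log^8B$ and $\big|\int Tp_d-d^2\big|\le B^{-10}$ for all $d\ge0$.*

*Proof.* Integration by parts gives $\int y^2p_d(y)\,dy=d^2+\sigma^2+\sigma^4p_d'(0)$. Let $\ell_r$ be the orthonormal Legendre polynomials on $[0,1]$, and let $m=\lceil\log^2B\rceil$. Put $k(y)=\sum_{r\le m}\ell_r'(0)\ell_r(y)$ on $[0,1]$ and $k=0$ elsewhere. Then $\int kf=f'(0)$ for polynomials $f$ of degree at most $m$, and $|k|\le\sum_{r\le m}r(r+1)(2r+1)\le Cm^4$.

The density $p_d$ extends to an entire function that is bounded on $|z|\le2$, uniformly in $d\ge0$. Its Taylor polynomial of degree $m$ thus has error at most $C2^{-m}$ on $[0,1]$. Take $T(y)=y^2-\sigma^2-\sigma^4k(y)$. ∎

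Put $\zeta_{ij}=T(\delta_{ij})-\mathbb E[T(\delta_{ij})\mid X]$ and $\zeta_{ii}=0$. Call $(v_i)$ a *linear noise* if $v_i=B^{-1}\sum_{j:|j-i|<b}c_{ij}\zeta_{ij}$ for $X$-measurable vectors $c_{ij}\prec1$. By (4),
$$v_i\prec B^{-1/2},\qquad|S|^{-1}\sum_{i\in S}f_iv_i\prec B^{-1},\tag{6}$$
for $X$-measurable $f_i\prec1$ and non-random $S$ with $b/2\le|S|\le B^2$.

Let $H$ denote a centering matrix. On an interval of $b$ indices, *classical MDS* forms $-\frac12H\mathbf TH$, where $\mathbf T$ has entries $T(\delta_{ij})$ and zero diagonal. It returns the rows $\hat y_i$ of $\hat Y=\hat U\Lambda_+^{1/2}$, where $\hat U,\Lambda$ hold the top $D$ eigenpairs. The next lemma is a quantitative form of the expansion in Li et al. (2020).

**Lemma 2.** *There are an isometry $g$ and a linear noise $v$ such that $g(\hat y_i)=x_i+v_i+O_\prec(B^{-1})$.*

*Proof.* Let $Y$ have the centered true locations $y_i$ as rows, and let $\Sigma=Y^\top Y$. Then $-\frac12H\mathbf TH=YY^\top+E$, where $E=-\frac12H\zeta H$ up to entries of size $O(B^{-10})$.

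For independent centered symmetric $b\times b$ matrices $A_r$ of norm at most $a$, the matrix Bernstein inequality (Tropp, 2012) states that
$$\mathbb P\Big(\Big\|\sum A_r\Big\|\ge t\Big)\le2b\exp\Big(-\frac{t^2}{2\|\sum\mathbb EA_r^2\|+2at/3}\Big).$$
Applied given $X$, after truncating the $\zeta_{ij}$ at $B^\epsilon$ and recentering, it gives $\|E\|\prec B^{1/2}$. So $\Sigma/b$ and $\Lambda/b$ are both $I+O_\prec(B^{-1/2})$. By (4),
$$Y^\top EY\prec B,\qquad(EY)_i=-\tfrac12\sum_j\zeta_{ij}y_j+O_\prec(1),\qquad(E^2Y)_i\prec B .$$
For the last bound, write $(\zeta^2Y)_i=\sum_j\zeta_{ij}^2y_i+\sum_j\zeta_{ij}\sum_{k\ne i}\zeta_{jk}y_k$, and condition on $X$ and the entries outside row and column $i$. The centering terms are controlled by $\mathbf 1^\top\zeta Y\prec B$.

With $M=Y^\top\hat Y\Lambda^{-1}\prec1$, the eigenvector equation reads $\hat Y=YM+E\hat Y\Lambda^{-1}$. Substitute this into itself twice. Since $\|E^3\hat Y\Lambda^{-3}\|\prec B^{-1}$, we obtain, row by row,
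$$\hat Y=YM+EYM\Lambda^{-1}+O_\prec(B^{-1}).$$
It follows that $M\Lambda=Y^\top\hat Y=\Sigma M+O_\prec(1)$ and $\Lambda=\hat Y^\top\hat Y=M^\top\Sigma M+O_\prec(1)$. Hence $M^\top M=I+O_\prec(B^{-1})$ and $M\Lambda^{-1}=\Sigma^{-1}M+O_\prec(B^{-2})$. If $Q$ is the orthogonal polar factor of $M$, then
$$Q\hat y_i=y_i-\tfrac12\Sigma^{-1}\sum_j\zeta_{ij}y_j+O_\prec(B^{-1}).\qquad∎$$

A *window* is an interval $W$ of indices with $10B\le|W|\le3B^{5/4}$. We define a *pilot estimate* $(\hat x_i)_{i\in W}$ as follows.

1. Cover $W$ by $O(|W|/b)$ subintervals of $b$ indices, with consecutive ones sharing at least $b/2$ indices. Run classical MDS on each.
2. Successively move each output by the isometry that best fits it, in least squares on the overlap, to its already moved predecessor.
3. Take each point from the first subinterval containing it, and subtract the mean over $W$. If any resulting norm exceeds $\log B$, set all points to zero.

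The pilot uses only pairs in $W$ with $|i-j|<b$. We improve it by one scoring step on the other band pairs. Let $\mathcal N_i=\{j\in W:b\le|i-j|\le B\}$ and $n_i=|\mathcal N_i|\ge B/2$. With $\hat d_{ij},\hat e_{ij}$ computed from the pilot ($\hat e_{ij}=0$ if $\hat d_{ij}=0$), define
$$\check x_i=\hat x_i+\frac{\mathcal I(\hat x_i)^{-1}}{\sigma^2n_i}\sum_{j\in\mathcal N_i}\hat e_{ij}\big(\delta_{ij}-\mu(\hat d_{ij})\big),\qquad \eta_i=\frac{\mathcal I(x_i)^{-1}}{\sigma^2n_i}\sum_{j\in\mathcal N_i}e_{ij}\xi_{ij}.$$

**Lemma 3.** *Let $\bar x$ be the mean of the $x_i$ over $W$. There are a linear noise $v$ and a matrix $Q=Q_W\in O(D)$, determined by $X$ and the pilot's data, such that*
$$Q\hat x_i=x_i-\bar x+v_i+O_\prec(B^{-3/4}),\qquad Q\check x_i=x_i-\bar x+\eta_i+O_\prec(B^{-3/4}).$$

*Proof.* Let $g_t$ be the isometry of Lemma 2 for subinterval $t$. Let $f_t$ be the least-squares isometry from unmoved output $t+1$ to unmoved output $t$. Then $g_tf_tg_{t+1}^{-1}$ is the least-squares isometry between two arrays of the form $x_i+\text{linear noise}+O_\prec(B^{-1})$.

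By (6), the means of these arrays differ by $O_\prec(B^{-1})$. Their cross-covariance is within $O_\prec(B^{-1})$ of the sample covariance of the $x_i$, which is symmetric and close to $I$. Its polar factor is therefore $I+O_\prec(B^{-1})$. So both the linear and translation parts of $g_tf_tg_{t+1}^{-1}$ are within $O_\prec(B^{-1})$ of those of the identity. Composing $O_\prec(B^{1/4})$ such maps and centering proves the first expansion, with $Q$ the linear part of $g_1$. The reset to zero does not occur w.o.p.

For the second expansion, put $\omega_{ij}=\min(1,B^{-1/2}/d_{ij})$. Since $\mathbb P(d_{ij}\le t\mid x_i)\le t$, we have $\mathbb E[\omega_{ij}\mid x_i]\le CB^{-1/2}\log B$. Then (4) gives $\sum_{j\in\mathcal N_i}\omega_{ij}\prec B^{1/2}$. The first expansion implies
$$Q\hat e_{ij}-e_{ij}\prec\omega_{ij},\qquad\hat d_{ij}-d_{ij}=\langle e_{ij},v_i-v_j\rangle+O_\prec(B^{-3/4}+B^{-1/2}\omega_{ij}).$$
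For $j\in\mathcal N_i$, the $\xi_{ij}$ are independent and centered given $X$ and the pilot's data. By (4) and $\omega_{ij}^2\le\omega_{ij}$,
$$n_i^{-1}\sum_j(Q\hat e_{ij}-e_{ij})\xi_{ij}\prec B^{-3/4}.$$
A Taylor expansion of $\mu$, followed by (4) and (6), gives
$$\begin{aligned}\frac1{\sigma^2n_i}\sum_jQ\hat e_{ij}\big(\mu(d_{ij})-\mu(\hat d_{ij})\big)&=-\frac1{n_i}\sum_jJ(d_{ij})e_{ij}e_{ij}^\top(v_i-v_j)+O_\prec(B^{-3/4})\\&=-\mathcal I(x_i)v_i+O_\prec(B^{-3/4}).\end{aligned}$$
Finally, $Q\mathcal I(\hat x_i)^{-1}Q^\top=\mathcal I(x_i)^{-1}+O_\prec(B^{-1/2})$ by (3) and the Lipschitz property. The scoring step therefore replaces $v_i$ by $\eta_i$. ∎

Define the *orientation* of a window by
$$s_W=\operatorname{sgn}\det F,\qquad F=|W|^{-1}\sum_{j\in W}\hat x_jx_j^\top,$$
with $\operatorname{sgn}0=0$. By Lemma 3, $s_W=\det Q_W$ w.o.p. For a window containing no landmark, estimate landmark $a$ in the window's coordinates by
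$$\hat z_a^W=-\frac1{2|W|}\sum_{j\in W}\hat x_jT(\delta_{aj}).$$

**Lemma 4.** *Suppose $W\cap[L]=\emptyset$ and $|W|\ge B^{5/4}$.*

*(i) $Q_W\hat z_a^W=x_a+O_\prec(B^{-5/8})$ for $a\in[L]$.*

*(ii) If $L\ge D$, put $Z=(x_1,\dots,x_D)$ and $U_W=s_W\det(\hat z_1^W,\dots,\hat z_D^W)$. There is a non-random $\kappa_W\ge1/2$ such that, on $\{\|Z\|\le\log B\}$,*
$$\mathbb E[U_W\mid Z]=\kappa_W\det Z+O(B^{-8}),\qquad\mathbb E[U_W^2\mid Z]\le(\log B)^C.$$

*Proof.* Let $w=-(2|W|)^{-1}\sum_j\hat x_j|x_j|^2$. Since $\sum_j\hat x_j=0$,
$$\hat z_a^W=Fx_a+w-\frac1{2|W|}\sum_j\hat x_j\zeta_{aj}+O(B^{-9}).$$
By Lemma 3, (4) and (6), each of $Q_WF-I$, $w$ and the noise term is $O_\prec(B^{-5/8})$. This proves (i).

For (ii), the bound $|\hat x_j|\le\log B$ makes every fixed conditional moment of $F$, $w$ and $\hat z_a^W$ polylogarithmic. The columns $\hat z_a^W$ are independent given $X$ and the pilot. By multilinearity, $\mathbb E[U_W\mid Z]$ is within $O(B^{-8})$ of
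$$\mathbb E\big[\,|\det F|\det(Z+F^{-1}w\mathbf 1^\top)\mid Z\big],$$
where singular $F$ contribute zero. The pair $(F,w)$ is independent of $Z$. It has the same law as $(-F,w)$, because negating all locations in $W$ preserves their law and their mutual distances. The second determinant is affine in $F^{-1}w$, so the display equals $\mathbb E|\det F|\cdot\det Z$. Finally, $|\det F|\to1$ in probability. ∎

### C.3 Consistent Estimates of Orientations

We use the posterior draw itself to estimate relative orientations. Since $(\tilde X,\Delta)$ has the same law as $(X,\Delta)$, everything above also holds with $\tilde X$ in place of $X$. Let $\tilde s_W$ and $\tilde Q_W$ be the resulting quantities.

**Lemma 5.** *Let $S,S'$ be disjoint sets of $b$ indices with all pairs in $S\times S'$ observed. With probability at least $1-4B^{-B}$,*
$$\sum_{i\in S,\,j\in S'}(d_{ij}-\tilde d_{ij})^2\le CB\log B .$$

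*Proof.* Let $\theta=(\mu(d_{ij}))_{S\times S'}$. Let $\Theta$ be the set of such vectors arising from configurations with coordinates in $B^{-1}\mathbb Z\cap[-B,B]$, so that $|\Theta|=e^{O(B)}$. Except with probability $B^{-B}$, rounding $X$ gives $\theta_0\in\Theta$ with $|\theta-\theta_0|\le C$. If $\hat\theta\in\Theta$ is nearest to the data, then
$$|\hat\theta-\theta|^2\le|\theta_0-\theta|^2+2\langle\xi,\hat\theta-\theta_0\rangle .$$
By (1) and a union bound, $\langle\xi,\theta'-\theta_0\rangle\le C\sqrt{B\log B}\,|\theta'-\theta_0|$ for all $\theta'\in\Theta$, except with probability $B^{-B}$. Hence $|\hat\theta-\theta|\le C\sqrt{B\log B}$. The same holds for $\tilde X$ with the same $\hat\theta$. Since $\mu'\ge c$, the claim follows. ∎

**Lemma 6.** *If $W,W'$ are disjoint windows inside an interval of $n$ indices, then*
$$\mathbb P(\tilde s_W\tilde s_{W'}\ne s_Ws_{W'})\le nB^{-B/2}(\log B)^{5B}+B^{-10}.$$

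*Proof.* Divide the interval into consecutive *blocks* of $b$ indices, ignoring a final remainder. Put
$$K=\lfloor B/b\rfloor-1,\qquad q=\lceil b/\log B\rceil,\qquad\nu=b-2q-D,\qquad\lambda=B^{-1/2}\log^4B .$$
All pairs between blocks $k,l$ with $|k-l|\le K$ are observed. For a set $S$ of indices, let $Y_S$ have rows $x_i$, $i\in S$, centered over $S$. Define the *thickness* of block $k$ by
$$h_k=b^{-1/2}\min\{\operatorname{sv}(Y_S):S\subset\text{block }k,\ |S|\ge b-2q\}.$$
The $h_k$ are independent. Call $(k,l)$ a *link* if $0<l-k\le K$ and $h_kh_l\ge\lambda$, and call $[k,l]$ its *span*. Call a block *thick* if $h_k^2\ge\lambda$. Every link has a thick end.

*Step 1: links transmit orientation.* The probability that a given block has at least $q$ indices with $|x_i|>\log^2B$ is at most $2^be^{-cq\log^4B}\le B^{-B}$. The same holds for $\tilde X$. Let $S_k$ consist of the indices in block $k$ with $|x_i|,|\tilde x_i|\le\log^2B$. Outside an event of probability $CnKB^{-B}$, every $|S_k|\ge b-2q$, and the bound of Lemma 5 holds whenever $0<l-k\le K$. We work outside this event.

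Let $Y_k,\tilde Y_k$ be the centered matrices of $X,\tilde X$ on $S_k$, and put $\tau_k=\operatorname{sgn}\det(Y_k^\top\tilde Y_k)$. We have $Y_kY_l^\top=-\frac12H(d_{ij}^2)_{S_k\times S_l}H$, and likewise for $\tilde X$. So every link satisfies
$$\|Y_kY_l^\top-\tilde Y_k\tilde Y_l^\top\|\le CB^{1/2}\log^{5/2}B<b\lambda\le bh_kh_l .$$
Put $V_k=Y_k(Y_k^\top Y_k)^{-1/2}$. The $D\times D$ matrix $V_k^\top Y_kY_l^\top V_l$ has positive determinant and least singular value at least $bh_kh_l$. The segment from it to $V_k^\top\tilde Y_k\tilde Y_l^\top V_l$ therefore contains no singular matrix. Thus the latter also has positive determinant, which means that $\tau_k=\tau_l\ne0$.

*Step 2: each cut is likely to be crossed by a link.* The singular values of $Y_S$ are distributed as those of an $(|S|-1)\times D$ standard Gaussian matrix. By (5) and a union bound over at most $2^b$ subsets, $\mathbb P(h_k\le t)\le(Ct)^\nu$. Integrating gives $\mathbb Eh_k^{-(\nu-1)}\le\nu C^{\nu-1}$. By Markov's inequality, for $k\ne l$,
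$$\mathbb P(h_kh_l<\lambda)\le\nu^2(C^2\lambda)^{\nu-1}.$$
The cut between blocks $m$ and $m+1$ is crossed by the $K$ disjoint pairs $(m-K+r,\,m+r)$, $r\in[K]$. Since $K(\nu-1)=B-O(B/\log B)$, the probability that none is a link is at most
$$\nu^{2K}(C^2\lambda)^{K(\nu-1)}\le e^{CB}B^{-B/2}(\log B)^{4B}.$$
Let $k_0<l_0$ be the blocks containing the midpoints of the two windows. Each has at least $K$ blocks on both sides, so this bound applies to every cut between them.

*Step 3: crossing every cut implies connectivity.* A thick block in the span of a link equals, or is linked to, a thick end of that link.

Next, two links whose spans intersect lie in the same component of the graph of links. If the spans are nested, apply the previous observation to a thick end of the inner link. Otherwise the links are $(k,l)$ and $(k',l')$ with $k<k'\le l<l'$. If $h_l\ge h_{k'}$, then $(l,l')$ is a link. If $h_l<h_{k'}$, then $(k,k')$ is a link.

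Links crossing consecutive cuts have intersecting spans. So if $k_0,l_0$ are thick and every cut between them is crossed, they are connected. Step 1 then gives $\tau_{k_0}=\tau_{l_0}$.

*Step 4: the end blocks.* Say that block $k_0$ lies in $W$. W.o.p. it is thick and $S_{k_0}$ is the whole block. Lemma 3, applied to $X$ and $\tilde X$ with their common pilot, gives
$$b^{-1}Y_{k_0}^\top\tilde Y_{k_0}=Q_W\tilde Q_W^\top+O_\prec(B^{-1/2}).$$
So $\tau_{k_0}=s_W\tilde s_W\neq0$ w.o.p. The same statements hold for $l_0$ and $W'$. Adding the failure probabilities over at most $n$ cuts proves the lemma. ∎

### C.4 Completing the Proof

If $N\le3B^{5/4}$, use the single window $[N]$. Otherwise partition $\{L+1,\dots,N\}$ into windows of length at least $B^{5/4}$. Pairs containing a landmark then contribute $O(1/N)=o(1/B)$ to (2), and we ignore them. In both cases $n_i=(2-o(1))B$ outside a vanishing fraction of indices, and $n_i\ge B/2$ always. Hence the average of $1/n_i$ is $(1+o(1))/(2B)$.

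**Aligning two windows.** If $i,j$ lie in the same window, estimate $d_{ij}$ by $d^\circ_{ij}=|\check x_i-\check x_j|$. Now let $i\in W$ and $j\in W'\ne W$, and let $\hat s$ be a guess for $s_Ws_{W'}$. Choose $\hat O\in O(D)$ with determinant $\hat s$ to minimize
$$\sum_{a=1}^{D-1}|\hat z_a^W-\hat O\hat z_a^{W'}|^2,$$
taking $\hat O=I$ if $\hat s=0$. Set $d^\circ_{ij}=|\check x_i-\hat O\check x_j|$.

Let $Z_0=(x_1,\dots,x_{D-1})$ and $P=Q_W\hat OQ_{W'}^\top$. Suppose $\hat s=\det Q_W\det Q_{W'}$. Then $P\in SO(D)$, and comparison with the candidate $Q_W^\top Q_{W'}$ gives $(P-I)Z_0\prec B^{-5/8}$ by Lemma 4(i).

For $P\in SO(D)$, every nonzero singular value of $P-I$ has multiplicity at least two. The top singular space thus meets the hyperplane spanned by $Z_0$ in a nonzero vector. Therefore
$$\|P-I\|\prec\Omega:=\min\big(1,B^{-5/8}/\operatorname{sv}(Z_0)\big).$$
By (5) with $\nu=2$, $\mathbb E\Omega^2\le CB^{-5/4}\log B$. When $D=1$ we have $P=1$ and take $\Omega=0$.

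The centroid in Lemma 3 cancels within a window, and it is $O_\prec(B^{-5/8})$ when there are several windows. So for pairs in one window, and for other pairs when the guess is correct,
$$d^\circ_{ij}-d_{ij}=\langle e_{ij},\eta_i-\eta_j\rangle+O_\prec\big(B^{-5/8}+B^{-1/2}\omega_{ij}+\Omega\big).$$
The quantity inside $O_\prec$ has second moment $O(B^{-5/4}\log B)$. From the definitions of $\eta_i$ and $\alpha$,
$$\mathbb E\langle e_{ij},\eta_i-\eta_j\rangle^2=\frac\alpha{n_i}+\frac\alpha{n_j}+O(B^{-2}),$$
where the last term accounts for the coupling $ij$ itself.

Truncate $d^\circ_{ij}$ at $\log B$. Since $d_{ij}$ has Gaussian tails, the exceptional events are then negligible. Uniformly over pairs,
$$m_{ij}\le\frac\alpha{n_i}+\frac\alpha{n_j}+o(1/B)+\log^2B\cdot\mathbb P(\hat s\ne s_Ws_{W'}),\tag{7}$$
with the last term absent within a window. By (2), $R\le(2\alpha+o(1))/B$ as soon as every guess fails with probability $O(B^{-5/4})$.

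**Part (b), first case.** Take $\hat s=\tilde s_W\tilde s_{W'}$, which is a randomized function of the data. If $N\le B^{B/2}(\log B)^{-6B}$, Lemma 6 bounds its failure probability by $(\log B)^{-B}+B^{-10}$. This suffices in (7).

**Part (b), second case.** Let $\rho$ be the reflection in the span of $Z_0$. If $\hat s=-\det Q_W\det Q_{W'}$, compare instead with the candidate $Q_W^\top\rho Q_{W'}$. Since $P\rho\in SO(D)$ and $P\rho Z_0=PZ_0$, the same argument gives $\|P-\rho\|\prec\Omega$.

The average of the two truncated estimators with $\hat s=1$ and $\hat s=-1$ therefore approaches $\frac12(|x_i-x_j|+|x_i-\rho x_j|)$ in $L^2$. Thus $m_{ij}\le\gamma/2+o(1)$ and $R\le\gamma+o(1)$. This matches Appendix B.1.

**Part (a).** If $N\le B^7$, use the guess from the first case of (b). Otherwise each window $W$ belongs to a run $\mathcal W$ of $B^4$ consecutive windows. Define
$$\hat s_W=\operatorname{sgn}\sum_{W''\in\mathcal W}\tilde s_W\tilde s_{W''}\det(\hat z_1^{W''},\dots,\hat z_D^{W''}).$$
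By Lemma 6 and a union bound, $\hat s_W=s_W\operatorname{sgn}\sum_{W''}U_{W''}$ except with probability $O(B^{-6})$.

The $U_{W''}$ are independent given $Z$. Suppose $\|Z\|\le\log B$ and $|\det Z|\ge B^{-5/4}$. By Lemma 4(ii) and Chebyshev's inequality, their sum has the sign of $\det Z$ except with conditional probability $(\log B)^CB^{-3/2}$.

The variable $|\det Z|$ is a product of independent $\chi_1,\dots,\chi_D$ variables, and $\mathbb E\chi_k^{-1}<\infty$ for $k\ge2$. So $\mathbb P(|\det Z|\le t)\le Ct$. Altogether,
$$\mathbb P(\hat s_W\ne s_W\operatorname{sgn}\det Z)=O(B^{-5/4}).$$
The guess $\hat s=\hat s_W\hat s_{W'}$ thus fails with probability $O(B^{-5/4})$, however far apart the windows are. Inequality (7) completes the proof. ∎
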